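# Tight Threshold Degree Bounds for Decision Lists and Polynomial Size DNF

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that for $n^3\le s\le 2^n$ the largest threshold degree of a decision list with $s$ terms of unbounded size is $\Theta(\sqrt{n\log s})$. We also show that $2^{\Omega(\sqrt{n\log s})}$ features, of any kind, are needed to represent all these lists as linear threshold functions. Bshouty's subexponential exact learning algorithm for decision lists is therefore optimal, up to logarithmic factors in the exponent, among algorithms that output a threshold function of features fixed in advance. For lists of length $n^\gamma$, with $\gamma\ge3$ fixed, whose output alternates $a\le n^{1/2-\epsilon}$ times, the largest threshold degree is $\Theta((na\log^2n)^{1/3})$. In particular, for DNF of size $n^\gamma$ it is $\Theta(n^{1/3}\log^{2/3}n)$.

## 1 Introduction

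How fast DNF formulas and decision lists can be learned is a basic question of computational learning theory. In [Bs96] Bshouty showed that a decision list of length $s$ with arbitrary terms can be rewritten with terms of size $O(\sqrt{n\log s\log n})$. This gave a $2^{\tilde O(\sqrt n)}$ time algorithm that learns polynomial length lists, and in particular polynomial size DNF, from equivalence queries. Klivans and Servedio [KS04] then showed that a polynomial size DNF is the sign of a polynomial of degree $O(n^{1/3}\log n)$, which lowered the time for DNF to $2^{\tilde O(n^{1/3})}$. Their representation is nearly optimal. Minsky and Papert [MP69] gave a DNF that needs degree $\Omega(n^{1/3})$, and Razborov and Sherstov [RS10] showed that DNF needs $2^{\Omega(n^{1/3})}$ features even when the features are not monomials.

For decision lists the upper bound did not move. Hellerstein and Servedio [HS07] extended it to weighted votes of polynomially many terms, again with exponent $1/2$. To our knowledge, the best lower bounds for both classes had the exponent $1/3$ inherited from DNF. This leaves the question of whether the improvement of Klivans and Servedio extends to the whole class that Bshouty's algorithm learns.

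We show that it does not. For $n^3\le s\le2^n$ some list of length $s$ needs degree $\Omega(\sqrt{n\log s})$, which is tight up to a constant factor, and the class needs $2^{\Omega(\sqrt{n\log s})}$ features. We also determine how the exponent passes from $1/3$ to $1/2$. It is governed by the number $a$ of times that the output changes along the list. For length $n^\gamma$, $\gamma\ge3$, and $a\le n^{1/2-\epsilon}$, the largest degree is $\Theta((na\log^2n)^{1/3})$. The case $a=1$ closes the gap between [MP69] and [KS04]. A lower bound of $\Omega(n^{1/3}\log^{2/3}n)$ was previously known for circuits of depth three [OS10].

The lower bounds concern representations. They do not apply to learners that choose their features from the data, and such learners can be faster on some classes [P26]. Whether any algorithm learns polynomial length lists in time $2^{n^{1/2-\Omega(1)}}$ remains open.

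Our proof starts from an argument of Beigel [Be94]: a low degree polynomial with the signs of a suitable list must grow in absolute value as the input climbs the list. Bun and Thaler [BT18] used lists with small terms to force weights $2^{n^{1/2-\delta}}$, but such lists have small threshold degree. The closest earlier work is by Chattopadhyay and Mande [CM18], who combined this growth with large terms and obtained sign-rank $2^{\Omega(n^{1/4})}$ for a list of equalities. Degree $\tilde\Omega(\sqrt n)$ is known for the larger class of depth three circuits [BT19, SW19]. The new step here is to close the growth into a cycle. Large terms serve as switches that return the input to the bottom of the list, and using a switch loses less than the climb gained. The passage from degree to arbitrary features follows [RS10, S11]. The matching upper bounds only tune the method of [Bs96, KS04].

Section 2 contains definitions and the known results that we use. Section 3 states three lemmas and derives the theorems from them. Section 4 constructs the hard list, and Section 5 proves the other two lemmas.

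## 2 Preliminaries

Logarithms are to base 2. An expectation over a boolean cube is with respect to the uniform distribution. For a boolean function $f$ we write $\tilde f=2f-1$.

### 2.1 The Learning Model

In exact learning from equivalence queries [A88], the learner must identify an unknown $f$ from a class $C$ of functions $\{0,1\}^n\to\{0,1\}$. It proposes hypotheses, and for each wrong one it receives a point on which the hypothesis errs.

A real function $p$ *sign-represents* $f$ if $\tilde f(x)p(x)>0$ for all $x$. The *threshold degree* $\deg_\pm f$ is the least degree of a polynomial that sign-represents $f$. The *dimension* of $C$ is the least $D$ for which there are functions $\varphi_1,\dots,\varphi_D:\{0,1\}^n\to\mathbb R$, called *features*, such that every $f\in C$ is sign-represented by a linear combination of them.

A learner is *linear* if it fixes its features before the first query and its hypotheses are signs of linear combinations of them. The algorithms of [Bs96] and [KS04] are linear, with the terms of bounded size as features. The number of features of a linear learner for $C$ is at least the dimension of $C$, whatever queries and computation it uses.

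### 2.2 Classes of Boolean Functions

A *term* is a conjunction of any number of literals. A *decision list* of *length* $s$ is a sequence $((T_1,b_1),\dots,(T_s,b_s))$ of terms and output bits, with $T_s\equiv1$. Its value at $x$ is $b_i$ for the first $i$ with $T_i(x)=1$. An *alternation* is an index $i$ with $b_i\ne b_{i+1}$. A DNF is a list whose outputs are $1,\dots,1,0$, so it has one alternation.

A *weighted vote of $s$ terms* is a function that is sign-represented by $\sum_{i=1}^s\lambda_iT_i$ with real $\lambda_i$. A list of length $s$ with $a$ alternations is such a vote. To see this, number its runs of equal outputs $0,\dots,a$, and give the terms of run $j$ the weight $\pm s^{a-j}$ according to their output. The first run that contains a true term outweighs all later terms together. These weights are integers with $\sum_i|\lambda_i|\le s^{a+1}$.

### 2.3 Previous Results

The first two facts are the classical inequalities of Markov and Chebyshev; see [Ri90].

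**Fact 1:** If $\phi$ is a real polynomial of degree at most $k$, then $\max_{[0,1]}|\phi'|\le2k^2\max_{[0,1]}|\phi|$.

**Fact 2:** If $\phi$ is a real polynomial of degree at most $d$ and $0<\theta_0\le1/4$, then
$$|\phi(0)|\le\left(\frac{1+\sqrt{\theta_0}}{1-\sqrt{\theta_0}}\right)^{d}\max_{[\theta_0,1]}|\phi|\le e^{3d\sqrt{\theta_0}}\max_{[\theta_0,1]}|\phi|.$$

**Fact 3** [BCWZ99]: For $0<\eta\le1/3$, a term with at most $t$ literals is approximated within $\eta$ at every point by a polynomial of degree $O(\sqrt{t\log(1/\eta)})$.

**Fact 4** [F02, FKLMSS01]: Let $M$ be a real $X\times Y$ matrix whose entries have absolute value at least 1, and let $\|M\|$ be its spectral norm. Every matrix whose entries have the same signs as those of $M$ has rank at least $\sqrt{|X||Y|}/\|M\|$.

**Fact 5** [MT94]: Linear threshold functions of $D$ boolean features are exactly learnable from equivalence queries, with hypotheses of the same form, in time polynomial in $D$. Hence the functions of threshold degree at most $d$ have a linear learner that runs in time $n^{O(d)}$.

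## 3 Threshold Degree of Decision Lists

Call $f$ *$d$-stiff* if every polynomial $p$ of degree at most $d$ with $\tilde f(x)p(x)\ge-1$ for all $x$ satisfies
$$\mathbf E[\tilde fp]\le2^{35d}.$$
Our main lemma is the following.

**Lemma 1:** Let $k,R\ge2$ and $\sigma,A,L\ge1$ be integers and let $d=k\sigma$. Suppose that $\sigma\le A\le d$ and $R^L\ge2^{15A}$. Then there is a $d$-stiff decision list with $L$ alternations that has
$$O\!\left(\frac{kd^2}{A}+Rk^2\big(\sigma+\log(kL)\big)\right)\text{ variables and length }O\!\left(Rk^2(kL)^{10/9}2^{102\sigma}\right).$$
If $L=1$, the list is a DNF.

The next lemma turns stiffness into lower bounds. Let $q=2^{74}$. We have not tried to optimize constants.

**Lemma 2:** Let $f$ be a $d$-stiff function of $m$ variables. Then $\deg_\pm f>d$. Divide $qm$ new variables into $m$ blocks of size $q$. The class of all functions $f(l_1,\dots,l_m)$, where $l_i$ is a literal from block $i$, has dimension at least $2^d$.

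Notice that this substitution preserves the length and the outputs of a list. The last lemma gives the upper bounds.

**Lemma 3:** A weighted vote of $s\ge2$ terms in $n$ variables has threshold degree $O(\sqrt{n\log s})$. If its weights are integers with $\sum_i|\lambda_i|\le2^w$, where $w\ge1$, it has threshold degree $O((nw\log s)^{1/3})$.

These lemmas imply our two theorems.

**Theorem 1:** Let $n$ be sufficiently large and $n^3\le s\le2^n$. Let $C$ be the class of decision lists of length at most $s$ in $n$ variables, or the class of weighted votes of at most $s$ terms. The largest threshold degree in $C$ is
$$\Theta\big(\sqrt{n\log s}\big).$$
Every linear learner for $C$ uses $2^{\Omega(\sqrt{n\log s})}$ features, and some linear learner runs in time $2^{O(\sqrt{n\log s}\,\log n)}$.

**Theorem 2:** Fix $0<\epsilon\le1/2$ and $\gamma\ge3$. Let $n$ be sufficiently large and let $a$ be an integer with $1\le a\le n^{1/2-\epsilon}$. Let $C$ be the class of decision lists in $n$ variables with length at most $n^\gamma$ and at most $a$ alternations. The largest threshold degree in $C$ is $\Theta(\Delta)$, where
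$$\Delta=(na\log^2n)^{1/3}.$$
Every linear learner for $C$ uses $2^{\Omega(\Delta)}$ features, and some linear learner runs in time $2^{O(\Delta\log n)}$. The same holds, with $a=1$, for DNF with at most $n^\gamma$ terms. The constants depend only on $\epsilon$ and $\gamma$.

Thus for length $n^\gamma$ and $n^\alpha$ alternations the largest threshold degree is $n^{\min\{(1+\alpha)/3,\,1/2\}+o(1)}$, for every fixed $\alpha\ge0$.

**Proof of Theorems 1 and 2:** The upper bounds follow from Lemma 3 and Fact 5. For Theorem 2 we take $w=(a+1)\log s$, where $s$ is the length, as in Section 2.2. For the lower bounds, by Lemma 2, it is enough to find a $d$-stiff list of the required kind with at most $n/q$ variables and with $d$ of the stated order. Below, $c$ is a sufficiently small absolute constant.

For Theorem 1 we may assume $\log s\le c^2n/4$, since lowering $s$ to this size changes the claimed bound by a constant factor. Apply Lemma 1 with
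$$\sigma=\left\lfloor\frac{\log s}{400}\right\rfloor,\qquad k=\left\lfloor c\sqrt{\frac n{\log s}}\right\rfloor,\qquad A=d,\qquad R=2,\qquad L=15d.$$
Then $k\ge2$ and $kL\le n$. The number of variables is $O(k^2\log s)$, which is at most $n/q$. Since $s\ge n^3$, the length is $O(n^{19/9}s^{102/400})=O(s^{0.96})$, which is at most $s$. Finally, $d=\Omega(\sqrt{n\log s})$.

For Theorem 2 apply Lemma 1 with
$$\sigma=\left\lfloor\frac{\epsilon\log n}{400}\right\rfloor,\qquad k=\left\lfloor c\Big(\frac{na}{\sigma}\Big)^{1/3}\right\rfloor,\qquad A=a\sigma,\qquad R=\lceil n^{\epsilon/2}\rceil,\qquad L=a.$$
Since $a^2\le n^{1-2\epsilon}$, we have $k\ge2a$ for large $n$, so $A\le d$. Since $R\ge2^{15\sigma}$, we have $R^L\ge2^{15A}$. Next, $kd^2/A=k^3\sigma/a\le c^3n$. Also $k\le n^{1/2-\epsilon/3}$, so $kL\le n$ and $Rk^2=O(n^{1-\epsilon/6})$. The number of variables is therefore $O(c^3n)+o(n)\le n/q$. The length is $O(n^{19/9+102/400})$, which is at most $n^3$. Finally, $d=\Omega((na\sigma^2)^{1/3})=\Omega(\Delta)$. □

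## 4 A Hard Decision List

**Proof of Lemma 1:** We first define the list. We then give three ways to change an input while controlling the value of a low degree polynomial. At the end we apply them at a maximum of a potential function.

**The list.** There are two kinds of variables.

The *row bits* form $3k$ *groups*. Each group has $2\sigma$ *rows*, and each row has
$$\ell=\left\lceil\frac{20d^2}{A\sigma}\right\rceil$$
bits. A row is *full* if all its bits are 1. A group is *open* if at least $\sigma$ of its rows are full, and *closed* otherwise.

The remaining variables form $W=8Rk^2$ *registers* of $r$ bits each, where
$$\beta=\lceil\log(3kL+1)\rceil,\qquad r=\lceil10\beta/9\rceil+100\sigma.$$
Registers are read through a coset code, as in [OW84]. Fix a $\beta\times r$ matrix $H$ over $GF(2)$ such that every nonempty sum of its rows has more than $\sigma$ ones. Such a matrix exists. Since $\sigma\le r/100$, at most $2^{r/10}$ vectors have at most $\sigma$ ones, so a random matrix fails with probability less than $2^\beta2^{-9r/10}\le1$. In particular $H$ has rank $\beta$.

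The *content* of a register with bits $y$ is $Hy$. We identify $3kL$ of the $2^\beta$ contents with the pairs $(g,v)$, where $g$ is a group and $1\le v\le L$. The other contents, of which there is at least one, are *blank*. A register with content $(g,v)$ *names* the group $g$.

The *level* of an input is the largest $v$ such that some register has content $(g,v)$ with $g$ open. If no register names an open group, the level is 0. Let $f$ be the level modulo 2.

To write $f$ as a list, go through $v=L,L-1,\dots,1$. For each register, each $y$ with $Hy=(g,v)$ for some $g$, and each set of $\sigma$ rows of $g$, add the term
$$\text{``the register has bits }y\text{ and these rows are full''}$$
with output $v\bmod2$. End with the constant term and output 0. This list has $L$ alternations, and it is a DNF if $L=1$. It has $6k\sigma\ell+Wr$ variables and length at most $W2^r4^\sigma+1$. These are within the stated bounds.

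**States.** Let $p$ have degree at most $d$ and satisfy $\tilde fp\ge-1$. A *state* specifies the row bits and the content of each register. The level and $f$ depend only on the state. For a state $x$, let $P(x)$ be the average of $p$ over the inputs with state $x$. Then
$$\tilde f(x)P(x)\ge-1\quad\text{for every state }x,\tag{1}$$
and $\mathbf E[\tilde fp]\le\max_x|P(x)|$. We will show that $\max_x|P(x)|\le2^{35d}$.

By the choice of $H$, any $\sigma$ distinct unit vectors together with the rows of $H$ are linearly independent. So any $\sigma$ bits of a register are uniformly distributed given its content. The average of a monomial therefore depends on the content of a register only if the monomial has more than $\sigma$ variables there. Hence $P$ is a sum of functions, each of which depends on at most $d$ row bits and at most $k$ registers.

We use this as follows. Take a state $x$, disjoint sets $U_1,\dots,U_N$ of its coordinates, and new values for these coordinates. For $\xi\in\{0,1\}^N$, let $x^\xi$ keep the old values on $U_i$ if $\xi_i=1$ and take the new values if $\xi_i=0$. Then $P(x^\xi)$ is a multilinear polynomial in $\xi$ of degree at most $D$, where $D=d$ if the sets consist of row bits and $D=k$ if they consist of registers. This has two consequences.

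(a) Some $\xi$ with at most $D$ ones has $|P(x^\xi)|\ge2^{-N-D}|P(x)|$. Indeed, $P(x)$ is the sum of the at most $2^N$ coefficients. Each nonzero coefficient is a signed sum of at most $2^D$ values at points with at most $D$ ones.

(b) If each $\xi_i$ is 0 independently with probability $\theta$, the expectation of $P(x^\xi)$ is a polynomial in $\theta$ of degree at most $D$.

**Claim 1 (climbing):** Let $x$ have level $v<L$, let $g$ be open in $x$, and let $|P(x)|\ge3$. By writing $(g,v+1)$ in some registers we can reach a state $x'$ of level $v+1$ with $|P(x')|\ge R\,|P(x)|$.

*Proof.* Let $h=|P(x)|$ and let $Q$ be $P$ multiplied by the constant $\tilde f(x)$. By (1), $Q(x)=h$. Writing $(g,v+1)$ in any nonempty set of registers gives level $v+1$ and changes the value of $f$. By (1), $Q\le1$ at all these states.

Write in each register independently with probability $\theta$, and let $\phi(\theta)$ be the expectation of $Q$. By (b), $\phi$ has degree at most $k$. We have $\phi(0)=h$ and
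$$\phi(2/W)\le(1-2/W)^Wh+1\le e^{-2}h+1\le h/2.$$
So $|\phi'|\ge hW/4$ somewhere in $[0,1]$. Fact 1 gives $\max_{[0,1]}|\phi|\ge hW/(8k^2)=Rh$. Hence some set of registers gives $|P|\ge Rh$. This set is nonempty because $R>1$. □

**Claim 2 (closing):** Let $G$ be a set of groups, and let $A\le B\le d$ satisfy $|G|4^\sigma\le e^{2B}$. From any state $x$, by changing only row bits of $G$, we can reach a state $x'$ in which all groups of $G$ are closed and $|P(x')|\ge2^{-4B}|P(x)|$.

*Proof.* Consider the states that agree with $x$ outside the rows of $G$. Let $M$ be the maximum of $|P|$ on them, attained at $x^*$. Let $M_0$ be the maximum on those in which all groups of $G$ are closed.

Starting from $x^*$, set each row bit of $G$ to 0 independently with probability $\theta$, and let $\phi(\theta)$ be the expectation of $P$. By (b), $\phi$ has degree at most $d$, and $|\phi(0)|=M$. Put $\theta_0=(B/2d)^2\le1/4$. Since $\sigma\ell\ge20d^2/B$, we have $\theta_0\sigma\ell\ge5B$. A group can be open only if some $\sigma$ of its rows are untouched. So for $\theta\ge\theta_0$, some group of $G$ is open with probability at most
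$$|G|\,4^\sigma(1-\theta)^{\sigma\ell}\le e^{2B}e^{-5B}=e^{-3B}.$$
Thus $|\phi|\le M_0+e^{-3B}M$ on $[\theta_0,1]$. By Fact 2,
$$M\le e^{3B/2}\big(M_0+e^{-3B}M\big)\le e^{3B/2}M_0+M/2.$$
Therefore $|P(x)|\le M\le2e^{3B/2}M_0\le2^{4B}M_0$. □

Claim 2 applies to a single group with $B=A$, because $\sigma\le A$. It applies to all $3k$ groups with $B=d$, because $e^{2d}\ge e^{2\sigma}e^{2(k-1)}\ge4^\sigma\cdot3k$ for $k\ge2$.

**Claim 3 (opening):** If no group is open in $x$, there is a state $x'$ of level 0 with at least $k$ open groups and $|P(x')|\ge2^{-9d}|P(x)|$.

*Proof.* For each group $g$ let $U_g$ be the set of registers that name $g$, and let the new contents be blank. By (a), with $N=3k$ and $D=k$, we reach a state in which at most $k$ groups are named. In this step $|P|$ drops by a factor of at most $2^{4k}\le2^{4d}$.

Choose $2k$ groups that are not named. Apply (a) to their $4d$ rows, with all new values equal to 1, so that $N=4d$ and $D=d$. We reach a state in which all but at most $d$ of these rows are full, and $|P|$ drops by a further factor of at most $2^{5d}$. A closed group has more than $\sigma$ rows that are not full. So fewer than $d/\sigma=k$ of the chosen groups are closed. The groups that were not chosen are still closed. Hence no open group is named, and the level is 0. □

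**The cycle.** Let $o(x)$ be the number of open groups in $x$. Among the states of level 0, choose $x$ to maximize
$$\Psi(x)=|P(x)|\,2^{10\sigma\,o(x)}.$$
We show that $|P(x)|<3$. Suppose that $|P(x)|\ge3$.

If $o(x)=0$, Claim 3 gives a state $x'$ of level 0 with $\Psi(x')\ge2^{-9d}2^{10\sigma k}\Psi(x)=2^d\,\Psi(x)$. This contradicts the choice of $x$.

If $o(x)\ge1$, let $g$ be an open group. Apply Claim 1 with $g$, $L$ times in succession. This multiplies $|P|$ by at least $R^L$. It changes no row bit, and every register that it changes names $g$ afterwards. Now close $g$ by Claim 2 with $B=A$, and call the result $x'$. The open groups of $x'$ are those of $x$ other than $g$. They were not named in $x$, so they are not named in $x'$. Thus $x'$ has level 0, and
$$\Psi(x')\ge R^L\,2^{-4A}\,2^{-10\sigma}\,\Psi(x)\ge2^A\,\Psi(x).$$
This is again a contradiction.

So $|P(x)|<3$. Since $o(x)\le3k$, we get $\Psi(x)<3\cdot2^{30d}$, and hence $|P|<3\cdot2^{30d}$ at every state of level 0. A state in which all groups are closed has level 0. By Claim 2 for all groups with $B=d$, every state satisfies
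$$|P|\le3\cdot2^{34d}\le2^{35d}.$$
Therefore $f$ is $d$-stiff. □

## 5 Arbitrary Features and the Upper Bounds

**Proof of Lemma 2:** Suppose that a polynomial of degree at most $d$ sign-represents $f$. All its positive multiples $p$ satisfy $\tilde fp\ge-1$, and $\mathbf E[\tilde fp]$ is unbounded on them. This contradicts stiffness, so $\deg_\pm f>d$.

Consider the linear program that maximizes $\mathbf E[\tilde fp]$ over polynomials $p$ of degree at most $d$, subject to $-\tilde f(z)p(z)\le1$ for all $z\in\{0,1\}^m$. It is feasible, and its value is at most $2^{35d}$. By duality there are numbers $\mu(z)\ge0$ with $\sum_z\mu(z)\le2^{35d}$ such that
$$\mathbf E[\tilde fp]=-\sum_z\mu(z)\tilde f(z)p(z)$$
for all $p$ of degree at most $d$. Put $\psi=\tilde f\cdot(1+2^m\mu)$. Then $\tilde f\psi\ge1$ everywhere, $\mathbf E|\psi|\le2^{36d}$, and $\psi$ is orthogonal to all polynomials of degree at most $d$. Write $\psi=\sum_S\hat\psi(S)\chi_S$, where $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$. We have $\hat\psi(S)=0$ for $|S|\le d$, and $|\hat\psi(S)|\le2^{36d}$ for all $S$.

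Let $X=\{0,1\}^{qm}$. Let $Y$ be the set of pairs $(V,u)$, where $V$ selects one variable from each block and $u\in\{0,1\}^m$. The functions of the class are $x\mapsto f(x_V\oplus u)$. Define
$$M\big(x,(V,u)\big)=\psi(x_V\oplus u).$$
Averaging over $u$ gives
$$\frac1{|Y|}(MM^T)(x,x')=\sum_S\hat\psi(S)^2\,\mathbf E_V\big[\chi_{V(S)}(x)\,\chi_{V(S)}(x')\big],$$
where $V(S)$ is the set of variables that $V$ selects from the blocks in $S$. A set of variables can equal $V(S)$ for at most one $S$, and then it does so with probability $q^{-|S|}$. So the characters of $X$ are eigenvectors of $MM^T$, and each nonzero eigenvalue has the form $|X||Y|\hat\psi(S)^2q^{-|S|}$. Therefore
$$\|M\|\le\sqrt{|X||Y|}\;2^{36d}q^{-d/2}=\sqrt{|X||Y|}\;2^{-d}.$$
A representation of the class by $D$ features gives a matrix of rank at most $D$ with the signs of $M$. By Fact 4, $D\ge2^d$. □

**Proof of Lemma 3:** Fix an integer $t\ge1$ and call a term *large* if it has more than $t$ literals. When variables are fixed, we delete the falsified terms and the satisfied literals from the vote. Suppose that every restriction with no large term has threshold degree at most $D$. We show that a restriction with $h$ large terms has threshold degree at most $D+\rho$, for every integer $\rho\ge0$ with $he^{-\rho t/2n}<1$.

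The proof is by induction on the number of free variables. The case $h=0$ is the assumption. If $h\ge1$, then $\rho\ge1$, and some literal $y$ occurs in at least $ht/2n$ large terms. Setting $y=0$ leaves at most $he^{-t/2n}$ large terms, so that restriction is sign-represented by a polynomial $p_0$ of degree at most $D+\rho-1$. Setting $y=1$ leaves at most $h$ large terms, so that restriction is sign-represented by a polynomial $p_1$ of degree at most $D+\rho$. For large $K$, the polynomial
$$p_1+K(1-y)p_0$$
has the correct sign everywhere. This completes the induction, and it follows that the vote has threshold degree at most
$$D+1+\frac{2n}{t}\ln s.$$

We can always take $D=t$. The choice $t=\lceil\sqrt{n\log s}\,\rceil$ gives the first bound.

For the second bound we may assume $w\le n^2$, since no threshold degree exceeds $n$. With integer weights the sum $\sum_i\lambda_iT_i$ has absolute value at least 1 everywhere. Replacing each term by an approximation with error $2^{-w-1}$ therefore preserves its sign. By Fact 3 we can take $D=O(\sqrt{tw})$. The choice $t=\lceil(n^2\log^2s/w)^{1/3}\rceil$ gives degree $O((nw\log s)^{1/3})$. □

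## References

[A88] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[Be94] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4:339–349, 1994.

[Bs96] N. H. Bshouty. A subexponential exact learning algorithm for DNF using equivalence queries. *Information Processing Letters*, 59(1):37–39, 1996.

[BCWZ99] H. Buhrman, R. Cleve, R. de Wolf and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *Proc. FOCS*, 1999.

[BT18] M. Bun and J. Thaler. Approximate degree and the complexity of depth three circuits. *Proc. RANDOM*, 2018.

[BT19] M. Bun and J. Thaler. The large-error approximate degree of AC⁰. *Proc. RANDOM*, 2019.

[CM18] A. Chattopadhyay and N. S. Mande. A short list of equalities induces large sign rank. *Proc. FOCS*, 2018.

[F02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4):612–625, 2002.

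[FKLMSS01] J. Forster, M. Krause, S. V. Lokam, R. Mubarakzjanov, N. Schmitt and H. U. Simon. Relations between communication complexity, linear arrangements, and computational complexity. *Proc. FSTTCS*, 2001.

[HS07] L. Hellerstein and R. A. Servedio. On PAC learning algorithms for rich Boolean function classes. *Theoretical Computer Science*, 384(1):66–76, 2007.

[KS04] A. R. Klivans and R. A. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *Journal of Computer and System Sciences*, 68(2):303–318, 2004.

[MT94] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, vol. 1, MIT Press, 1994.

[MP69] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[OS10] R. O'Donnell and R. A. Servedio. New degree bounds for polynomial threshold functions. *Combinatorica*, 30(3):327–358, 2010.

[OW84] L. H. Ozarow and A. D. Wyner. Wire-tap channel II. *AT&T Bell Laboratories Technical Journal*, 63(10):2135–2157, 1984.

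[P26] S. Patel. A separation between distribution-free SQ learning and dimension complexity. arXiv:2609.19780, 2026.

[RS10] A. A. Razborov and A. A. Sherstov. The sign-rank of AC⁰. *SIAM Journal on Computing*, 39(5):1833–1855, 2010.

[Ri90] T. J. Rivlin. *Chebyshev Polynomials*, 2nd edition. Wiley, 1990.

[S11] A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40(6):1969–2000, 2011.

[SW19] A. A. Sherstov and P. Wu. Near-optimal lower bounds on the threshold degree and sign-rank of AC⁰. *Proc. STOC*, 2019. arXiv:1901.00988.
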